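\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\Ls{\mathcal{L}}
\def\W{\mathcal{W}}
\def\Rk{\mathcal{R}}
\def\Q{\mathcal{Q}}

\begin{document}
\title{\bf A Theoretical Analysis of Data Reuse in SGD for Linear Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is usually run for several epochs over the same $n$ examples. For general nonsmooth convex losses, a second epoch can raise the excess risk from $O(n^{-1/2})$ to a constant. Vansover-Hager, Koren and Livni asked whether such a deterioration can occur for norm-bounded linear predictors with a Lipschitz loss, where uniform convergence holds. We answer this question with bounds that match up to logarithmic factors. The averaged iterate does not deteriorate: with step size $n^{-1/2}$ its excess risk is $\widetilde O(n^{-1/2})$ after any number of epochs, even if the data are never reshuffled. The last iterate does: without reshuffling, its worst-case excess risk jumps to $\widetilde\Theta(n^{-1/6})$ after two epochs. With the best constant step size it is $\widetilde\Theta(T^{-1/3})$ after $T\in[2n,n^{3/2}]$ steps. Reshuffling in every epoch removes the jump.
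\end{abstract}

\section{Introduction}
One epoch of SGD over $n$ independent examples, with step size $\eta=n^{-1/2}$, attains the optimal excess risk $O(n^{-1/2})$ for convex Lipschitz losses \citep{ny83}. The last iterate loses only a logarithmic factor \citep{sz13}. Both guarantees rest on the independence of the current iterate and the next example, which ends with the first epoch.

For general nonsmooth convex losses, reusing data is harmful. Full-batch gradient descent can overfit \citep{akl21,livni24,bl26}, and \citet{vkl25} showed that $T$ steps of multi-epoch SGD can have excess risk $\Omega(\min\{1,\eta\sqrt T\})$ from the end of the second epoch onward. This holds for the last iterate and for every suffix average, and it is a constant when $\eta=n^{-1/2}$. Their construction needs a large gap between training and population risk. They therefore asked whether the effect can be reproduced when uniform convergence holds, and named low-norm linear predictors with a Lipschitz loss as the example.

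Existing results do not decide this case. \citet{shamir16} analyzed the averaged iterate for linear predictors over one random permutation, and noted that his argument extends to several epochs if each is freshly shuffled. It does not cover a reused order. For a reused order, the best guarantees we know of are those for general convex losses, obtained through stability \citep{bfgt20} or through the optimization error \citep{klms22,lz25}. They are vacuous at $\eta=n^{-1/2}$, and after tuning $\eta$ they give $\widetilde O(T^{-1/4}+n^{-1/2})$.\footnote{The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log T$.} Uniform convergence over the ball is not enough by itself, because SGD evaluates every example at a different point, and that point may depend on the example.

We show that the answer consists of two phenomena. The first is {\bf harmless reuse for the averaged iterate}. For every order of the epochs that is independent of the data, the excess risk is $O(1/(\eta T)+n^{-1/2}+\eta\log^2n)$, so the term $\eta\sqrt T$ disappears. The second is a {\bf phase transition for the last iterate}. If one order is reused and $\eta=n^{-1/2}$, the worst-case excess risk rises from $\widetilde\Theta(n^{-1/2})$ after one epoch to $\widetilde\Theta(n^{-1/6})$ after two. No constant step size repairs this. The best possible rate is $\widetilde\Theta(T^{-1/3})$, so about $\sqrt n$ epochs are needed to recover the guarantee of the first one. We also show that random reshuffling prevents the transition.

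Our starting point is an idea that \citet{xu21} used to study noisy labels. After the first epoch, they replace independence by uniform convergence over a small set determined by the progress of training, and they use the resulting bound to find when training stays in that set. We apply this self-consistent localization to whole trajectories. A trajectory that oscillates little cannot fit the sequence of examples, and a trajectory of SGD that does not fit the examples and has small risk cannot oscillate much. To implement this we use offset Rademacher averages \citep{lrs15}, a form of local Rademacher complexity \citep{bbm05}. For the last iterate we also use the recursion of \citet{sz13}, the stability calculation of \citet{bfgt20}, and the comparison with the unvisited examples from \citet{shamir16}. Our lower bound follows the plan of \citet{akl21}, \citet{livni24} and \citet{vkl25}, in which the iterate first memorizes data and is then steered by them. Their losses are not losses of linear predictors, so we need a different mechanism, which we build from a Bloom filter \citep{bloom70}.

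\section{Preliminaries and Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\W$ for the unit ball of $\R^d$, and $\Pi$ for the projection onto $\W$. Let $[m]=\{1,\dots,m\}$ and $H_m=\sum_{j\le m}1/j\le1+\log m$. The letter $C$ denotes a universal constant that may change from line to line.

An example is a pair $z=(x,y)$ with $x\in\R^d$ and $y$ in an arbitrary label space. Its loss is $f(w;z)=\ell(\langle w,x\rangle,y)$. The population risk is $\Ls(w)=\E f(w;z)$, and $\Ls^*=\Ls(w^*)$ is its minimum over $\W$. The sample $z_1,\dots,z_n$ is i.i.d., with $n\ge2$. The following assumption is in force throughout.

\begin{ass}\label{ass:1}
(i) $\|x\|\le1$ almost surely. (ii) For every $y$, the function $\ell(\cdot,y)$ is convex and $1$-Lipschitz, and $\ell(0,y)$ is integrable.
\end{ass}

Fix a step size $\eta\in(0,1]$ and a measurable choice $\ell'$ of subgradient. SGD starts at $w_1=0$ and runs
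\[
w_{t+1}=\Pi(w_t-\eta g_t),\qquad g_t=\ell'(\langle w_t,x_{i_t}\rangle,y_{i_t})\,x_{i_t}.
\]
For $1\le\tau\le T$, the suffix average is $\bar w_{T,\tau}=\frac1\tau\sum_{t=T-\tau+1}^Tw_t$. Thus $\tau=T$ gives the averaged iterate and $\tau=1$ gives the last iterate.

\begin{definition}
The order $(i_t)$ is \emph{oblivious} if it is independent of the sample and each epoch of $n$ steps is a permutation of $[n]$. It is a \emph{single shuffle} if, in addition, all epochs use the same permutation. It is a \emph{random reshuffling} if, instead, the permutations are independent and uniform.
\end{definition}

Under a single shuffle we may take $i_t\equiv t\pmod n$, since the sample is i.i.d. We denote by $\Rk(n,T,\eta,\tau)$ the supremum of $\E\Ls(\bar w_{T,\tau})-\Ls^*$ under a single shuffle, over all dimensions, losses and distributions satisfying Assumption~\ref{ass:1}.

Put $f_t=f(\cdot;z_{i_t})$ and $\Delta_t=\Ls-f_t$. The function $\Delta_t$ is $2$-Lipschitz. We will often use the standard subgradient inequality: for $s\le t$ and every $v\in\W$,
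\begin{align}\label{eq:basic}
\|w_{t+1}-v\|^2\le\|w_s-v\|^2+2\eta\sum_{r=s}^t\big(f_r(v)-f_r(w_r)\big)+\eta^2(t-s+1).
\end{align}

\section{Main Results}
We treat the averaged iterate first and then turn to the last iterate and short suffixes.

\subsection{Harmless reuse for the averaged iterate}
In the first epoch $\E\Delta_t(w_t)=0$. The next theorem takes the place of this identity in later epochs.

\begin{thm}\label{thm:local}
Fix an order, and let $I$ be a set of $m$ consecutive steps with distinct indices $i_t$. For every $\rho\in(0,1]$,
\[
\Big|\E\sum_{t\in I}\Delta_t(w_t)\Big|\le\frac\rho2\,\E\sum_{t\in I}\big(\Ls(w_t)-\Ls^*\big)+4\sqrt m+\frac{33\,\eta mH_m^2}{\rho}.
\]
\end{thm}

\begin{thm}\label{thm:avg}
For every oblivious order and every $T\ge n$,
\[
\E\Ls(\bar w_{T,T})-\Ls^*\le\frac1T\sum_{t=1}^T\big(\E\Ls(w_t)-\Ls^*\big)\le\frac1{\eta T}+\frac{16}{\sqrt n}+67\,\eta H_n^2 .
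\]
\end{thm}

\noindent{\bf Remark.} With $\eta=n^{-1/2}$ the bound is $O(\log^2n/\sqrt n)$ for any number of epochs, whereas general convex losses allow $\Omega(1)$ after two. With $\eta=1/(H_n\sqrt T)$ it is $O(\log n/\sqrt T+1/\sqrt n)$, which is minimax optimal up to a constant after $\log^2n$ epochs.

\subsection{Phase transition for the last iterate}
Theorem~\ref{thm:avg} leaves room for short stretches of bad iterates. The next two theorems determine how bad they can be.

\begin{thm}\label{thm:upper}
Let $T\ge n$ and $1\le\tau\le T$. Then
\begin{align}\label{eq:upA}
\Rk(n,T,\eta,\tau)\le C\Big(\frac1{\eta T}+\min\Big\{\eta^{1/3},\frac1{\sqrt\tau}\Big\}+\frac{H_T}{\sqrt n}+\eta H_T^4\Big).
\end{align}
If moreover $T\le n^{3/2}$, then
\begin{align}\label{eq:upB}
\Rk(n,T,\eta,\tau)\le C\Big(\frac1{\eta T}+\eta T^{1/3}H_T\Big).
\end{align}
\end{thm}

\begin{thm}\label{thm:lower}
Let $T\ge2n$, $1\le\tau\le T$ and $B=\min\{\sqrt T,\,1/\eta,\,n^{3/4},\,n/\sqrt\tau\}$. Then
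\[
\Rk(n,T,\eta,\tau)\ge\frac1C\min\Big\{1,\ \frac1{\eta T}+\eta+\frac1{\sqrt n}+\frac{\eta\min\{B^{2/3},B/\sqrt\tau\}}{\log^5n}\Big\}.
\]
\end{thm}

\noindent{\bf Remark.} If $\tau=1$ and $2n\le T\le n^{3/2}$, then $B=\min\{\sqrt T,1/\eta\}$. The two theorems then give, for every step size,
\[
\Rk(n,T,\eta,1)=\widetilde\Theta\Big(\min\Big\{1,\ \frac1{\eta T}+\min\{\eta T^{1/3},\eta^{1/3}\}\Big\}\Big),
\qquad\inf_\eta\Rk(n,T,\eta,1)=\widetilde\Theta(T^{-1/3}).
\]
If $\eta\ge n^{-1/2}$, then $B=1/\eta$ for $\tau\le n$, while $\tau^{-1/2}\le\eta$ for $\tau>n$. So for all $T\ge2n$ and all $\tau$,
\[
\Rk(n,T,\eta,\tau)=\widetilde\Theta\big(\eta+\min\{\eta^{1/3},\tau^{-1/2}\}\big).
\]
At $\eta=n^{-1/2}$ the last iterate therefore has worst-case excess risk $\widetilde\Theta(n^{-1/6})$. Averaging fewer than $n^{1/3}$ iterates does not help, and about one epoch must be averaged to restore $\widetilde O(n^{-1/2})$. The hard instance for the last iterate has three labels, a piecewise linear loss and dimension $O(n^{1/3}\log n)$, and it works for every choice of subgradient. Its expected generalization gap is $O(n^{-1/2})$, so the training risk rises together with the population risk.

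The transition comes from reusing the order of the examples, as our last result shows.

\begin{thm}\label{thm:rr}
Under random reshuffling, for every multiple $T$ of $n$,
\[
\E\Ls(w_T)-\Ls^*\le C\Big(\frac1{\eta n}+\eta H_n^2\Big).
\]
\end{thm}

\noindent{\bf Remark.} At $\eta=n^{-1/2}$ this is $\widetilde O(n^{-1/2})$ at the end of every epoch. The two schemes are thus separated by a factor $\widetilde\Theta(n^{1/3})$ from the second epoch onward.

\section{Proofs}
We prove the five theorems in the order in which they were stated.

\subsection{Proof of Theorem~\ref{thm:local}}
We begin with an offset form of the usual Rademacher bound for linear predictors.

\begin{lem}\label{lem:offset}
Let $z_1,\dots,z_m$ be i.i.d.\ and $\Delta_i=\Ls-f(\cdot;z_i)$. The random points $v,v_1,\dots,v_m\in\W$ below may depend on these examples in any way.
\begin{itemize}
\item[(a)] For a fixed positive definite $m\times m$ matrix $Q$, set $A\subseteq[m]$ and injection $\pi:A\to[m]$,
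\[
\Big|\E\sum_{i\in A}\Delta_i(v_{\pi(i)})\Big|\le\E\sum_{s,t}Q_{st}\langle v_s,v_t\rangle+\operatorname{tr}Q^{-1}.
\]
\item[(b)] If $u\in\W$ is independent of $z_1,\dots,z_m$, then $|\E\sum_i\Delta_i(v)|\le2\sqrt{m\,\E\|v-u\|^2}$. The same holds if the $z_i$ are drawn without replacement from a finite list and $\Ls$ is the average loss over the list.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Psi$ be a fixed continuous penalty and let $\sigma_i$ be independent uniform signs. For either choice of $\pm$ and any map $\pi$, symmetrization and contraction give
\begin{align*}
\E\sup_{\mathbf v}\Big[\pm\sum_{i\in A}\Delta_i(v_{\pi(i)})-\Psi(\mathbf v)\Big]
&\le\E\sup_{\mathbf v}\Big[2\sum_{i\in A}\sigma_if(v_{\pi(i)};z_i)-\Psi(\mathbf v)\Big]\\
&\le\E\sup_{\mathbf v}\Big[2\sum_{i\in A}\sigma_i\langle v_{\pi(i)},x_i\rangle-\Psi(\mathbf v)\Big].
\end{align*}
The penalty does not affect the contraction step. Indeed, for any functions $F,a$ and any $1$-Lipschitz $\phi$,
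\[
\sup(F+\phi\circ a)+\sup(F-\phi\circ a)\le\sup_{\mathbf v,\mathbf v'}\big[F(\mathbf v)+F(\mathbf v')+|a(\mathbf v)-a(\mathbf v')|\big]=\sup(F+a)+\sup(F-a),
\]
and we apply this to one sign at a time.

For (a), take $\Psi=\sum Q_{st}\langle v_s,v_t\rangle$. Without the constraints $v_t\in\W$, the last supremum equals $\sum_{i,j}\sigma_i\sigma_j(Q^{-1})_{\pi(i)\pi(j)}\langle x_i,x_j\rangle$, whose mean is at most $\operatorname{tr}Q^{-1}$.

For (b), condition on $u$, take $\pi$ constant and take $\Psi=\lambda\|v-u\|^2$. The last supremum is at most $2\langle u,\sum\sigma_ix_i\rangle+\|\sum\sigma_ix_i\|^2/\lambda$, whose mean is at most $m/\lambda$. Now optimize over $\lambda>0$. For sampling without replacement we use Hoeffding's comparison: the mean of a convex function of a sum of vectors drawn without replacement is at most its mean under sampling with replacement (\citealp[Theorem 4]{hoeffding63}; see \citealp{gn10} for vectors). It applies because the first supremum is a convex function of the vector that counts how often each item of the list is drawn.
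\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Renumber the steps so that $I=[m]$. For $\lambda>0$, define $Q$ by
\[
a^\top Qa=\lambda\sum_{s<t}\frac{(a_s-a_t)^2}{(t-s)^2}+\frac{\|a\|^2}{\sqrt m},\qquad a\in\R^m.
\]
For $1\le r<m$, split $[m]$ into $r$ intervals of length at most $2m/r$. If $a$ sums to zero on such an interval $I'$, then $\sum_{s<t\in I'}(a_s-a_t)^2=|I'|\sum_{t\in I'}a_t^2$, and $(t-s)^2\le|I'|^2$ there. Hence $a^\top Qa\ge\frac{\lambda r}{2m}\|a\|^2$ on a subspace of codimension $r$. The $(r+1)$-th smallest eigenvalue of $Q$ is therefore at least $\lambda r/(2m)$, and $\operatorname{tr}Q^{-1}\le\sqrt m+2mH_m/\lambda$. Put
\[
V=\E\sum_{s<t}\frac{\|w_s-w_t\|^2}{(t-s)^2},\qquad\Gamma=\lambda V+2\sqrt m+\frac{2mH_m}\lambda,\qquad X=\E\sum_{t\in I}(\Ls(w_t)-\Ls^*).
\]
Lemma~\ref{lem:offset}(a) bounds the deviations in terms of the oscillation $V$:
\begin{align}\label{eq:Gamma}
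\Big|\E\sum_{i\in A}\Delta_i(w_{\pi(i)})\Big|\le\Gamma\qquad\text{for every $A\subseteq[m]$ and every injection $\pi$.}
\end{align}

We now bound $V$ in terms of $\Gamma$. By \eqref{eq:basic} with $v=w_t$,
\[
\|w_{t+j}-w_t\|^2\le2\eta\sum_{i=0}^{j-1}\big[\Ls(w_t)-\Ls(w_{t+i})-\Delta_{t+i}(w_t)+\Delta_{t+i}(w_{t+i})\big]+\eta^2j .
\]
Sum over $t\le m-j$, use $\Ls(w_{t+i})\ge\Ls^*$, and apply \eqref{eq:Gamma} twice for each $i$. This gives
\[
\E\sum_{t\le m-j}\|w_{t+j}-w_t\|^2\le\eta j(2X+4\Gamma+\eta m),\qquad\text{so}\qquad V\le\eta H_m(2X+4\Gamma+\eta m).
\]
Choose $\lambda=\rho/(8\eta H_m)$. Then
\[
\Gamma\le\frac\Gamma2+\frac{\rho X}4+\frac{\eta m}8+2\sqrt m+\frac{16\eta mH_m^2}\rho .
\]
Since $\Gamma$ is finite, we can solve for it. The theorem follows from \eqref{eq:Gamma} with $\pi$ the identity on $[m]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}
\begin{proof}
The first inequality is Jensen's. Condition on the order and let $X=\E\sum_{t\le T}(\Ls(w_t)-\Ls^*)$. Since $\E f_t(w^*)=\Ls^*$, inequality \eqref{eq:basic} with $v=w^*$ gives
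\[
X\le\frac1{2\eta}+\frac{\eta T}2+\E\sum_{t\le T}\Delta_t(w_t).
\]
There are at most $2T/n$ epochs, counting an incomplete one. Theorem~\ref{thm:local} with $\rho=1$, applied to each of them, bounds the last term by $X/2+8T/\sqrt n+33\eta TH_n^2$. Solving for $X$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $e_t=\E\Ls(w_t)-\Ls^*$, and let $A_k$ be the average of $e_{T-k+1},\dots,e_T$. By convexity it suffices to bound $A_\tau$. Write $s=T-k+1$. Inequality \eqref{eq:basic} with $v=w_s$ gives
\[
A_k\le e_s+\frac\eta2+\epsilon_k,\qquad\epsilon_k:=\frac1k\,\E\sum_{t=s}^T\big(\Delta_t(w_t)-\Delta_t(w_s)\big).
\]
As $(k-1)A_{k-1}=kA_k-e_s$, we obtain
\begin{align}\label{eq:rec}
A_{k-1}\le A_k+\frac{\eta/2+\epsilon_k}{k-1},\qquad2\le k\le T.
\end{align}

\emph{Proof of \eqref{eq:upA}.} Under a single shuffle, any $n$ consecutive steps have distinct indices. Split the last $k$ steps into $\lceil k/n\rceil$ intervals of length at most $n$. On each, apply Theorem~\ref{thm:local} with $\rho=1/H_T$ and Lemma~\ref{lem:offset}(b) with $v=w_s$ and $u=0$. This gives
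\[
\epsilon_k\le\frac{A_k}{2H_T}+\frac{12}{\sqrt k}+\frac{12}{\sqrt n}+33\eta H_T^3 .
\]
Since $\prod_{k=2}^T\big(1+\frac1{2H_T(k-1)}\big)\le\sqrt e$, iterating \eqref{eq:rec} yields
\[
A_\tau\le C\big(A_T+\tau^{-1/2}+H_T/\sqrt n+\eta H_T^4\big).
\]
Together with Theorem~\ref{thm:avg}, this proves \eqref{eq:upA} for $\tau\ge b:=\lceil\eta^{-2/3}\rceil$. If $\tau<b\le T$, we use $A_\tau\le A_b+\eta b$, which follows from $|e_{t+1}-e_t|\le\eta$. If $b>T$, then $\eta T<1$ and the bound is trivial.

\emph{Proof of \eqref{eq:upB}.} Now let $b=\lfloor T^{1/3}\rfloor$. The assumption $T\le n^{3/2}$ gives $b^2\le n$ and $(T/n)\sqrt b\le\sqrt T$. We claim that for every interval $I$ of at most $b$ steps and every $s\le T$,
\begin{align}\label{eq:block}
\Big|\E\sum_{t\in I}\Delta_t(w_s)\Big|\le26\,\eta\sqrt{bT}.
\end{align}
Call a step special if it uses one of the examples visited in $I$. Let $\tilde w_t$ follow the same algorithm, with subgradients $\tilde g_t$, except that at special steps $\tilde g_t$ is a subgradient of $\Ls$. Then $(\tilde w_t)$ is independent of the examples visited in $I$, and
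\[
\|w_{t+1}-\tilde w_{t+1}\|^2\le\|w_t-\tilde w_t\|^2-2\eta\langle g_t-\tilde g_t,w_t-\tilde w_t\rangle+4\eta^2 .
\]
At other steps the inner product is nonnegative by convexity. At special steps its negative is at most $\Delta_t(w_t)-\Delta_t(\tilde w_t)$, and $\E\Delta_t(\tilde w_t)=0$.

Let $\delta^2=\max_{t\le T}\E\|w_t-\tilde w_t\|^2$. The special steps before any given time form at most $3T/n$ intervals, each contained in a translate of $I$ by a multiple of $n$. On such an interval with first step $r$, replacing each $w_t$ by $w_r$ changes $\sum_t\Delta_t(w_t)$ by at most $\eta b^2$. Lemma~\ref{lem:offset}(b) with $u=\tilde w_r$ gives $\E\sum_t\Delta_t(w_r)\le2\sqrt b\,\delta$. Hence
\[
\delta^2\le4\eta^2T+\frac{6\eta T}n\big(\eta b^2+2\sqrt b\,\delta\big)\le10\eta^2T+12\eta\sqrt T\,\delta ,
\]
so $\delta\le13\eta\sqrt T$. Lemma~\ref{lem:offset}(b) with $u=\tilde w_s$ now proves \eqref{eq:block}.

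For $k\le b$, Lipschitz continuity gives $\epsilon_k\le\eta b$. For $k>b$, split the last $k$ steps into at most $2k/b$ intervals of length at most $b$. On each, replace $w_t$ by the first iterate of the interval and use \eqref{eq:block} twice. This gives $\epsilon_k\le2\eta b+104\eta\sqrt{T/b}$. In both cases $\epsilon_k\le C\eta T^{1/3}$, so \eqref{eq:rec} yields $A_\tau\le A_T+C\eta T^{1/3}H_T$. We conclude by Theorem~\ref{thm:avg}, using $H_n^2\le CT^{1/3}$ and $n^{-1/2}\le T^{-1/3}\le1/(\eta T)+\eta T^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
In this subsection $k=\lceil C_0\log n\rceil$ for a sufficiently large universal constant $C_0$. In particular, $k$ exceeds every numerical constant that we need it to exceed. The theorem rests on the following construction.

\begin{lem}\label{lem:hard}
Suppose that integers $J,m\ge1$ and a real number $U$ satisfy
\begin{align}\label{eq:par}
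(J+1)n\le T,\qquad kJ\le U\le\frac m{10},\qquad m\le\frac n{k^3},\qquad k^2mU^2\le\min\{Jn,\eta^{-2}\}.
\end{align}
Then there is an instance of dimension $272km+1$, satisfying Assumption~\ref{ass:1}, on which single-shuffle SGD has $\E\Ls(\bar w_{T,\tau})-\Ls^*\ge\eta U/C$ for all $\tau\le m/4$.
\end{lem}

The mechanism has three stages. First, the examples that will occupy the last $m$ steps leave faint marks in a Bloom filter, $J$ epochs in advance. Next, each marked cell is amplified by the zigzag of the subgradient method between two constraints. Finally, when the same examples return, they recognize their cells and all push one shared coordinate in a harmful direction.

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
We first analyze an ideal process, which has no projection and receives one external kick. Step 6 shows that SGD reproduces it. We work with the rescaled variable $\omega=w/\eta$.

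\medskip\noindent\emph{Step 1: the ideal process.}
Take $k$ rows of $136m$ cells each, and let $M=136km$ be the number of cells. Set
\[
N=\frac{Jn}{4M},\qquad c=\frac{2U}N,\qquad\beta=\frac1{8m},\qquad\alpha=\frac\beta T,\qquad t_0=T-Jn-m.
\]
From \eqref{eq:par} we have
\begin{align}\label{eq:small}
t_0\ge2,\qquad\frac nM\ge k,\qquad34m\le\frac n{1000},\qquad ckJ\le cU\le\frac{1088}k\le10^{-3}.
\end{align}
The vector $\omega$ has one coordinate $v$, and two coordinates $s_j,u_j$ for each cell $j$. An example is a \emph{timer}, a \emph{query} or a \emph{pump}, with probabilities $\frac14,\frac14,\frac12$. This type is its label. The respective features are
\[
x=e_v,\qquad x=\frac12e_v+\frac1k\sum_{j\in g}(e_{u_j}+2c\,e_{s_j}),\qquad x=\frac12(\pm e_{s_j}-c\,e_{u_j}).
\]
For a query, $g$ consists of one uniformly random cell from each row, chosen independently. For a pump, the cell $j$ and the sign are uniform and independent. The three losses $\phi$ vanish at $0$ and have the left derivatives
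\[
\phi'_{\rm timer}(a)=\begin{cases}-\frac1{32}&a\le-1,\\-\beta&-1<a\le-2\beta,\\0&a>-2\beta,\end{cases}\qquad
\phi'_{\rm query}(a)=\begin{cases}-\alpha&a\le-\frac18,\\0&-\frac18<a\le0.9U,\\1&a>0.9U,\end{cases}
\]
\[
\phi'_{\rm pump}(a)=\begin{cases}0&a\le\frac{c\alpha}{4k},\\\frac12&\frac{c\alpha}{4k}<a\le\frac1{16},\\1&a>\frac1{16}.\end{cases}
\]
They are convex and nonnegative.

Let $t_1$ be the first step $t\ge t_0$ that visits a timer. The ideal process starts at $\omega_1=0$. At step $t$ it computes the \emph{margin} $a=\langle\omega_t,x_{i_t}\rangle$ and sets $\omega_{t+1}=\omega_t-\phi'(a)x_{i_t}$, except that at step $t_1$ the \emph{slope} $\phi'(a)$ is replaced by $\frac12$. Thus $\omega_t=0$ for $t\le t_1$, and $\omega_{t_1+1}=-e_v/2$.

A query \emph{writes} if its slope is $-\alpha$ and \emph{reads} if its slope is $1$. At a given time, let $q_j$ be $\alpha$ times the number of past writes containing $j$, minus the number of past reads containing $j$. Let $P_j\ge0$ be the sum of the slopes of past pumps of $j$, and let $\sigma_j\in\frac14\mathbb Z$ be their total contribution to $s_j$. Then $u_j=q_j/k+cP_j/2$ and $s_j=2cq_j/k+\sigma_j$. So the margins satisfy
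\begin{align}
\text{pump }(j,\pm):&\quad2a=\pm\sigma_j+(\pm2-1)\frac{cq_j}k-\frac{c^2P_j}2,\label{eq:pump}\\
\text{query }g:&\quad a=\frac v2+\frac1k\sum_{j\in g}h_j,\qquad h_j:=u_j+2cs_j=(1+4c^2)\frac{q_j}k+\frac{cP_j}2+2c\sigma_j.\label{eq:query}
\end{align}
A timer that raises $v$ leaves it at most $-\beta$. All writes together raise $v$ by at most $\beta/2$, and a read lowers it by $\frac12$. Hence
\begin{align}\label{eq:v}
v_t\le-\beta/2\quad\text{and}\quad v_{t+1}\le v_t+\tfrac1{32}\qquad\text{for }t_1<t\le T.
\end{align}

\medskip\noindent\emph{Step 2: a good event.}
Let $I_0=[t_0,t_0+34m)$, and let $\Q$ be the set of sample indices of the queries visited during $I_0$. Call a cell \emph{covered} if it belongs to a query in $\Q$. We claim that the following hold together with probability at least $\frac12$.
\begin{itemize}
\item[(E1)] Every interval of $l$ steps with $k\le l\le n$ has at least $l/8$ timers and at least $l/8$ queries.
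\item[(E2)] Every cell belongs to at most $k$ queries in $\Q$ and is pumped at most $k$ times during $I_0$. Every query of the sample outside $\Q$ has at most $k/2$ covered cells.
\item[(E3)] For every cell and every interval of $l\le2Jn$ steps, the number of sign changes between consecutive pumps of that cell in the interval is within $N/200$ of $l/(4M)$.
\end{itemize}
By periodicity there are at most $n^2$ distinct intervals of length at most $n$, and there are $M\le n$ cells. It is therefore enough to show that each individual requirement on such an interval, cell or query fails with probability at most $Ce^{-k/C}$.

For (E1) this is Chernoff's bound. The first two counts in (E2) are binomial with mean at most $1$. At most a quarter of each row is covered, and the examples not visited in $I_0$ are independent of the covered cells. So the last part of (E2) follows from Hoeffding's inequality.

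For (E3), first let $l\le n$. The number $R$ of pumps of the cell is $\mathrm{Bin}(l,\frac1{2M})$. Given $R$, the number of sign changes is $\mathrm{Bin}((R-1)_+,\frac12)$. Since $n/M\ge k$, two applications of Bernstein's inequality show that it is within $n/(2000M)$ of $l/(4M)$, except with probability $Ce^{-k/C}$. A longer interval splits into at most $2J$ such intervals, and each junction adds at most one sign change. The total error is at most $N/250+2J\le N/200$.

From now on we fix a sample satisfying (E1)--(E3). In particular, $t_1<t_0+k$.

\medskip\noindent\emph{Step 3: amplification.}
Let $t'$ be the first step up to $T$ at which a query outside $\Q$ reads, and let $t'=T$ if there is none. In Steps 3 and 4 we consider the states $\omega_t$ with $t\le t'$. Each example is visited at most $2J$ times in $[t_0,T]$, so (E2) gives $|q_j|\le3kJ$. By \eqref{eq:small}, the middle term of \eqref{eq:pump} is then at most $0.01$ in absolute value.

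Consequently a pump $(j,\pm)$ has slope zero unless $\pm\sigma_j\ge0$. It changes $\sigma_j$ by $\mp\frac12$ times its slope, so $|\sigma_j|\le\frac12$ at all times. This has two consequences. First,
\begin{align}\label{eq:h}
|h_j-cP_j/2|\le4J+c\le U/1000.
\end{align}
Second, a run of pumps of $j$ with equal signs moves $\sigma_j$ monotonically, so it adds at most $2$ to $P_j$.

A cell stays at zero until it is contained in a write or a read. Suppose that this first happens through a write at step $t_j$, and that no read contains $j$ before its next $+$ pump. Until that pump we have $\sigma_j=P_j=0$ and $\alpha\le q_j\le\beta$. By \eqref{eq:pump}, the $-$ pumps have slope $0$. The $+$ pump has margin $cq_j/(2k)$, so it has slope $\frac12$ and sets $\sigma_j=-\frac14$.

Afterwards, as long as $c^2P_j/2\le0.1$, a pump with the same sign as $\sigma_j$ has $2a\ge0.14$. It has slope $1$ and replaces $\sigma_j$ by $-\sigma_j$. A pump with the opposite sign has slope $0$. Thus the slope is $1$ exactly at sign changes, and $|P_j-Z_j|\le\frac12$, where $Z_j$ counts the sign changes since $t_j$. By (E3) we have $Z_j\le2N-1$. Hence $c^2P_j/2\le2cU\le0.1$, and the proviso never fails. Combining (E3), \eqref{eq:h} and $cN=2U$, we get for such a cell
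\begin{align}\label{eq:grow}
\Big|h_j-\frac{t-t_j}{Jn}\,U\Big|\le\frac U{100}\qquad\text{at all times }t\in(t_j,t'].
\end{align}
Up to the first read, every cell is zero or obeys \eqref{eq:grow}. Since $v\le0$, it follows from \eqref{eq:query} that no read occurs at a step $t\le t_2:=t_0+0.89Jn$.

\medskip\noindent\emph{Step 4: which cells are amplified.}
Between $t_1+1$ and $t_2$ the coordinate $v$ is nondecreasing and at least $-\frac12$, so a timer raises it by at most $\beta$. For $t\in(t_1,t_0+m]$ we therefore have $v_t\le-\frac38+\frac\beta2$. By (E2) we also have $h_j\le\beta+ck/2+c\le0.01$. The margin of any query is then below $-\frac18$. Hence \emph{every query visited in $(t_1,t_0+m]$ writes}.

By (E1), the $32m$ steps after $t_1$ contain at least $4m$ timers. So $v>-2\beta$ by the end of $I_0$. Up to time $t_2$ we have $q_j\ge0$, and thus $h_j\ge-c$. Query margins between the end of $I_0$ and $t_2$ are therefore at least $-\beta-c>-\frac18$, and no write occurs in that period.

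Call a cell \emph{early} if it is written during $I_0$. Early cells are covered. By (E3), each of them receives a $+$ pump between the end of $I_0$ and $t_2$, so it obeys \eqref{eq:grow} up to time $t'$. Using \eqref{eq:small}, we find that for an early cell
\begin{align}\label{eq:early}
h_j\le1.02U\ \text{ always},\qquad h_j\ge0.98U\ \text{ for }t\ge t_0+Jn.
\end{align}
Any other cell is zero until $t_2$. After that it has at most $Z=0.12N$ sign changes, by (E3). The bound on runs gives $P_j\le2(Z+1)$, so $h_j\le U/4$ by \eqref{eq:h}.

By (E2), a query outside $\Q$ now has margin at most $0.51U+0.25U<0.9U$. It cannot read at step $t'$. Hence $t'=T$, and all the estimates above hold up to time $T$.

\medskip\noindent\emph{Step 5: the last $m$ steps.}
Let $I_1=(t_1+Jn,T]$. A query visited at $t\in I_1$ was also visited at $t-Jn\in(t_1,t_0+m]$, so all its cells are early. By \eqref{eq:early} its margin is at least $v_t/2+0.98U$, and it reads whenever $v_t\ge-U/10$. If $v\ge-U/10$ at $l\ge k$ consecutive steps of $I_1$, then by (E1) and \eqref{eq:v} these steps change $v$ by at most $-l/16+l/32=-l/32$.

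Fix $t\in(T-\tau,T]$. Let $[t-l,t)$, possibly empty, be the longest interval of this form in $I_1$ on which $v\ge-U/10$. If it reaches the start of $I_1$, then $l\ge m-\tau-k\ge5U$, and $v_t\le-5U/32$. Otherwise $v_{t-l-1}<-U/10$, and $v_t\le-U/10+k/32$ whether $l<k$ or $l\ge k$. Since $k\le U$, in all cases
\begin{align}\label{eq:spike}
v_t\le-U/20\qquad\text{for }T-\tau<t\le T.
\end{align}

We also bound the norm. A read requires $v/2+1.02U>0.9U$, so $v\ge-U$ throughout. The estimates above give $|s_j|\le1$ and $|u_j|\le2U$. By \eqref{eq:par},
\begin{align}\label{eq:norm}
\|\omega_t\|^2\le6MU^2=816\,kmU^2\le\frac1{4\eta^2}\qquad\text{for }t\le T.
\end{align}

\medskip\noindent\emph{Step 6: SGD supplies the kick.}
Over all good samples and all $t\le T$, the ideal process produces finitely many margins. For small $\epsilon>0$, the function $\phi(\cdot-\epsilon)$ is therefore linear, with slope $\phi'(a)$, within distance $\epsilon$ of each such margin $a$. Fix such an $\epsilon$, and let $\xi>0$ be much smaller.

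Add $\xi e_v$ to every pump feature. The $v$-coordinate $\kappa_y$ of a feature then depends only on its label, and equals $1$, $\frac12$ or $\xi$. Define
\[
\tilde\phi_y(a)=\phi_y(a-\epsilon)-\frac{\xi^2}{\kappa_y}\,a+\frac12\,\mathbf 1\{y=\text{timer}\}\Big(a-\xi^2\big(t_0-\tfrac32\big)\Big)_+,\qquad\ell(a,y)=\eta\,\tilde\phi_y(a/\eta).
\]
Assumption~\ref{ass:1} holds for small $\xi$. The linear term serves as a clock. At each step it adds exactly $\xi^2$ to the $v$-coordinate of $w_t/\eta$, and $O(\xi)$ to the other coordinates.

We show by induction that $w_t/\eta=\omega_t+O(\xi)$ for $t\le T$, where the implied constant may depend on all parameters other than $\xi$. If this holds at time $t$, then the first term of $\tilde\phi$ has the same slope as $\phi$ has at the ideal margin. For $t\le t_1$ only the clock has acted, so the $v$-coordinate is exactly $\xi^2(t-1)$. The last term of $\tilde\phi$ is thus inactive before $t_1$ and contributes slope $\frac12$ at $t_1$, which is the kick. For $t>t_1$ it is inactive by \eqref{eq:v}. The projection is inactive by \eqref{eq:norm}. This completes the induction. No kink of the loss is visited, so the choice of subgradient plays no role.

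As $\epsilon,\xi\to0$, the population risk converges uniformly on $\W$ to $\Ls_0(w)=\eta\,\E\phi_y(\langle w,x\rangle/\eta)$, taken with the original features. The minimum of $\Ls_0$ is $\Ls_0(0)=0$. Let $\bar\omega$ be the suffix average of the ideal process. Keeping only the timers and using \eqref{eq:spike},
\[
\Ls_0(\eta\bar\omega)\ge\frac\eta4\cdot\frac1{32}\Big(\frac U{20}-1\Big)\ge\frac{\eta U}{5120}.
\]
For small enough $\epsilon$ and $\xi$, the excess risk of $\bar w_{T,\tau}$ is therefore at least $\eta U/6000$ on the good event. It is nonnegative otherwise, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to obtain each of the four terms separately. The first three come from standard examples with $d=1$ and $x=1$. With $\ell(a)=-\gamma a$ and $\gamma=\min\{1,1/(2\eta T)\}$, all iterates are at most $\frac12$, and the excess risk is at least $\gamma/2$. With $\ell(a)=|a-\eta/4|$, the iterates alternate between $0$ and $\eta$. Every suffix average is then $0$ or at least $\eta/3$, and the excess risk is at least $\eta/12$. With $\ell(a,y)=-ya$ and labels $y\in\{-1,1\}$ of mean $\pm1/(4\sqrt n)$, the usual two-point argument gives $\Omega(n^{-1/2})$ for every algorithm.

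For the last term, put
\[
m_0=\max\{B^{2/3},\tau\},\qquad U_0=\frac B{\sqrt{m_0}}=\min\Big\{B^{2/3},\frac B{\sqrt\tau}\Big\},\qquad m=\lceil10m_0\rceil .
\]
We need the lower bound $\eta U_0/(Ck^5)$. If $U_0<k^5$, it follows from the term $\eta$. If $m>n/k^3$, then $\eta U_0\le m_0^{-1/2}\le\sqrt{11k^3/n}$, and it follows from the term $n^{-1/2}$.

In the remaining case we apply Lemma~\ref{lem:hard} with $U=U_0/k^4\ge k$ and $J=\lceil11B^2/(k^6n)\rceil$. We have $\tau\le m/4$ and $U\le m_0\le m/10$, and
\[
k^2mU^2\le11B^2/k^6\le\min\{Jn,\eta^{-2}\}.
\]
If $J=1$, the other conditions in \eqref{eq:par} are immediate. If $J\ge2$, then $J\le22B^2/(k^6n)$. Hence $(J+1)n\le44B^2/k^6\le T$, and
\[
kJ\le\frac{22\,U}{k}\cdot\frac{B\sqrt{m_0}}n\le U,
\]
because $B\sqrt{m_0}=\max\{B^{4/3},B\sqrt\tau\}\le n$. The lemma gives $\Rk\ge\eta U_0/(Ck^4)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rr}}
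\begin{proof}
Condition on the sample and on all epochs but the last, and number the steps of the last epoch $1,\dots,n$. Let $G_t$ be the average of $f_t,\dots,f_n$. Then $G=G_1$ is the empirical risk, and we write $G^*=\min_\W G$. Put
\[
p_t=\E f_t(w_t)-G^*,\qquad\gamma_t=\E(G-G_t)(w_t),\qquad\Gamma=\max\Big\{0,\max_{t>n/2}\gamma_t\Big\}.
\]
Given the first $s-1$ steps, the remaining examples come in uniformly random order. So $\E f_r(w_s)=\E G_s(w_s)=p_s+G^*$ for all $r\ge s$. In particular, $p_t+\gamma_t=\E G(w_t)-G^*\ge0$.

Inequality \eqref{eq:basic}, applied with a minimizer of $G$, shows that the average of $p_1,\dots,p_t$ is at most $2/(\eta t)+\eta/2$. Applied with $v=w_s$, it shows that the average of $p_s,\dots,p_t$ is at most $p_s+\eta/2$. The recursion \eqref{eq:rec} therefore holds for the suffix averages of $p_1,\dots,p_t$, with $\epsilon_k=0$. It gives
\[
p_t\le\epsilon:=\frac4{\eta n}+\eta H_n\qquad\text{for }t>n/2.
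\]
For $n/2<s\le t$, another use of \eqref{eq:basic} bounds the oscillation in terms of $\Gamma$:
\begin{align}\label{eq:osc}
\E\|w_t-w_s\|^2\le2\eta\sum_{r=s}^{t-1}(p_s-p_r)+\eta^2(t-s)\le3\eta(\epsilon+\Gamma)(t-s).
\end{align}

We now bound $\Gamma$ in terms of the oscillation. Fix $t>n/2$. Let $k_0=n$ and $k_{j+1}=\max\{\lceil k_j/2\rceil,n-t+1\}$, stopping when $n-t+1$ is reached, and put $s_j=n-k_j+1$. Then $s_1>n/2$ and $G-G_t=\sum_j(G_{s_j}-G_{s_{j+1}})$. This sum has at most $\log_2n$ terms with $j\ge1$.

Given the first $s_j-1$ steps, $w_{s_j}$ is fixed, and the last $k_{j+1}$ examples are drawn without replacement from the remaining $k_j$. Lemma~\ref{lem:offset}(b) and Jensen's inequality give
\[
\E(G_{s_j}-G_{s_{j+1}})(w_t)\le2\sqrt{\E\|w_t-w_{s_j}\|^2/k_{j+1}} .
\]
For $j=0$ this is at most $6/\sqrt n$. For $j\ge1$ we use \eqref{eq:osc} and $t-s_j\le2k_{j+1}$. Summing over $j$ and maximizing over $t$,
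\[
\Gamma\le\frac6{\sqrt n}+2\log_2n\,\sqrt{6\eta(\epsilon+\Gamma)}\le\frac6{\sqrt n}+\frac{\epsilon+\Gamma}2+12\eta\log_2^2n .
\]
Thus $\Gamma\le\epsilon+12/\sqrt n+24\eta\log_2^2n$, and $\E G(w_n)-G^*\le\epsilon+\Gamma$.

Finally, remove the conditioning. We have $\E G^*\le\Ls^*$, and Lemma~\ref{lem:offset}(b) with $u=0$ gives $\E(\Ls-G)(w_n)\le2/\sqrt n$. The theorem follows because $2/\sqrt n\le1/(\eta n)+\eta$.
\end{proof}

\section{Conclusions}
We have answered the question of \citet{vkl25} for norm-bounded linear predictors with convex Lipschitz losses. Localizing uniform convergence along the trajectory shows that reusing data costs the averaged iterate at most logarithmic factors. The last iterate loses a power of $n$ from the second epoch onward when the order is reused, and we determined this power. Our results concern constant step sizes, and we do not know the exact logarithmic factors. For $\eta<n^{-1/2}$, our upper and lower bounds need not match for intermediate suffix lengths or for $T>n^{3/2}$.

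\end{document}
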